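\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title{A Short Proof That EFX Allocations Exist for Three Agents and at Most
Eight Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{EFX for Three Agents and at Most Eight Additive Chores}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
Zhang proved that three agents with nonnegative additive costs always have an
EFX allocation of seven or eight indivisible chores. That proof relies on SMT
solvers to refute two formulas with one clause for each of the $2187$ and $6561$
allocations. We give a short, self-contained proof that needs no computation and
covers every number of chores up to eight at once. An insertion lemma of
Kobayashi, Mahara, and Sakamoto, which we reprove, and a padding argument reduce
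the problem to eight chores, three of which can be matched to the agents at zero
cost. We use the costs of these three chores to select two agents, and then
compare how the two agents value a few partitions of the other five chores.

\keywords{Fair division \and Indivisible chores \and EFX}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An allocation of indivisible chores is envy-free up to any item (EFX) if each
agent, after discarding any one of its own chores, finds its bundle no costlier
than every other bundle. The notion is adapted from the corresponding one for
goods \cite{Caragiannis}.

With $n$ agents and $m$ chores of additive costs, such an allocation exists if
$m\leq2n$ \cite{KMS}, while for each $n\geq4$ there are instances without one
\cite{HeTao}. For three agents the general question is open. Zhang
\cite{ZhangEight} settled $m=7$ and $m=8$ by encoding a hypothetical
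counterexample in linear real arithmetic and refuting the encoding with SMT
solvers. We know of no other proof for either case.

\subsection{Results}
\label{subsec:results}

We prove both of Zhang's theorems by hand. Write $c_i(g)\geq0$ for the cost of
chore $g$ to agent $i$, and $c_i(S)=\sum_{g\in S}c_i(g)$.

\begin{theorem}
\label{thm:main}
For three agents with nonnegative additive costs and at most eight chores, the
chores can be partitioned into bundles $X_0,X_1,X_2$, possibly empty, such that
\[
  c_i(X_i\setminus\{g\})\leq c_i(X_j)
  \quad\text{for all agents } i,j \text{ and all } g\in X_i .
\]
\end{theorem}

The cases $m=7$ and $m=8$ are Theorems~1 and~2 of \cite{ZhangEight}. As there,
ties are allowed, and the inequality is required also when $c_i(g)=0$. Our
contribution is the proof, which assumes no earlier result.

\subsection{Approach}
\label{subsec:approach}

In a smallest counterexample, the agents have distinct cheapest chores
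$e_0,e_1,e_2$. Lowering $c_i(e_i)$ to zero and adding dummy chores gives a
counterexample with exactly eight chores, so seven chores need no separate
treatment. Let $R$ consist of the five chores other than $e_0,e_1,e_2$.

Agent $i$ can add $e_i$ for free to the bundle it finds cheapest. This gives a
way to try to complete a partition of $R$ to an EFX allocation, and in a
counterexample each failed attempt yields strict inequalities
(Lemma~\ref{lem:complete}). The main step is to choose whose inequalities to
use. Each agent $j$ points to an agent $i\neq j$ for which $c_j(e_i)$ is
smallest, and we select two agents by following the pointers. For these two
agents, one pattern of partitions of $R$ into a single chore and two pairs is
forbidden (Lemmas~\ref{lem:pair} and~\ref{lem:pattern}). Sorting $R$ by the
costs of one of them (Lemma~\ref{lem:heavy}), we then write down two partitions,
one of which has the forbidden pattern.

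\subsection{Related Work}
\label{subsec:related}

\paragraph{EFX for additive chores.}
The idea of holding back an agent's cheapest chore and later adding it to that
agent's cheapest bundle comes from the proof for $m\leq2n$ by Kobayashi, Mahara,
and Sakamoto \cite{KMS}. Lemma~\ref{lem:insert} is the three-agent case of their
Lemma~4.2. Zhang \cite{ZhangEight} uses it, as we do, to pass to distinct
cheapest chores.

The closest argument by hand is in a later paper of Zhang \cite{ZhangRank}, which
proves existence for three agents and any number of chores under a condition on
the costs that holds when the cost matrix has rank at most two. It also sets
aside three distinct cheapest chores, and we borrow its term ``accepts''. Our
Lemma~\ref{lem:complete} is a variant of its Lemma~5.4(c) and of Steps~1--3 in
the proof of its Lemma~5.7. The new part of our proof is in
Sections~\ref{subsec:two} and~\ref{subsec:five}, which need no such condition.

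\paragraph{Cut and choose for three agents.}
Partitions in which one agent is content with two bundles and another agent with
the third were used for goods by Akrami, Alon, Chaudhury, Garg, Mehlhorn, and
Mehta \cite{Akrami}, and for chores by Yin and Mehta \cite{YinMehta}. The
reassignment argument in Lemma~\ref{lem:complete}(a) goes back to these papers.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} fixes notation, Section~\ref{sec:reduction}
reduces Theorem~\ref{thm:main} to a canonical form, and Section~\ref{sec:eight}
completes the proof. Section~\ref{sec:discussion} explains where the bound of
eight enters.

\section{Preliminaries}
\label{sec:preliminaries}

The agents form the set $N=\{0,1,2\}$ and the chores the set $M$. We write $S+g$
for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$, and we call a set of two chores
a \emph{pair}. Let
\[
  \tau_i(S)=\max_{g\in S}c_i(S-g)\quad\text{for } S\neq\varnothing,
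  \qquad \tau_i(\varnothing)=0 .
\]
Thus $\tau_i(S)\leq c_i(S)$, and $\tau_i(S)=0$ if $|S|\leq1$. For a pair,
$\tau_i$ is the larger of the two costs. A \emph{partition} of a set of chores
always has three bundles, which may be empty.

\begin{definition}
\label{def:accept}
A bundle $S$ of a partition is a \emph{favorite} of agent $i$ if
$c_i(S)\leq c_i(T)$ for every bundle $T$ of the partition. Agent $i$
\emph{accepts} $S$ if $\tau_i(S)\leq c_i(T)$ for every such $T$.
\end{definition}

An allocation $(X_0,X_1,X_2)$ is EFX exactly when each agent $i$ accepts $X_i$.
A \emph{counterexample} is an instance with no EFX allocation. The following
facts are immediate, and we often use them without comment.

\begin{description}
\item[(F1)] An agent accepts its favorites and all bundles of at most one chore.
\item[(F2)] A bundle that an agent accepts stays accepted, and a favorite stays
a favorite, when chores are added to the other bundles.
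\item[(F3)] Suppose that a new chore $e$ is added to a favorite $S$ of agent
$i$, and that $c_i(e)\leq c_i(g)$ for all $g\in S$. Then $i$ accepts $S+e$,
because $\tau_i(S+e)=c_i(S)$.
\end{description}

\section{Reduction to Eight Chores}
\label{sec:reduction}

\subsection{Shared Cheapest Chores}
\label{subsec:shared}

\begin{lemma}[Kobayashi--Mahara--Sakamoto]
\label{lem:insert}
If $e$ is a cheapest chore in $M$ for two agents and $M-e$ has an EFX
allocation, then so does $M$.
\end{lemma}

\begin{proof}
Let the two agents be $0$ and $1$, let $(X_0,X_1,X_2)$ be an EFX allocation of
$M-e$, and let $F_0$ and $F_1$ be favorites of these agents in it. If $F_i=X_i$
for some $i\in\{0,1\}$, add $e$ to $X_i$ and use (F2) and (F3). If $F_0=X_1$ and
$F_1=X_0$, exchange these two bundles and do the same.

Otherwise we may assume by symmetry that $F_0=X_2$ and $F_1\in\{X_0,X_2\}$. Let
$G$ be a favorite of agent $2$ in $(X_0,X_1,X_2+e)$. By (F1)--(F3), the
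following allocation is EFX:
\[
  \begin{array}{ll}
    (X_0,\ X_1,\ X_2+e) &\quad\text{if } G=X_2+e,\\
    (X_2+e,\ X_1,\ X_0) &\quad\text{if } G=X_0,\\
    (X_0,\ X_2+e,\ X_1) &\quad\text{if } G=X_1 \text{ and } F_1=X_2,\\
    (X_2+e,\ X_0,\ X_1) &\quad\text{if } G=X_1 \text{ and } F_1=X_0.
  \end{array}
\]
This covers all cases. \qed
\end{proof}

\subsection{Canonical Form}
\label{subsec:canonical}

Call an instance \emph{canonical} if it has exactly eight chores, among them
three distinct chores $e_0,e_1,e_2$ with $c_i(e_i)=0$ for each $i\in N$.

\begin{lemma}[Padding]
\label{lem:canonical}
If there is a counterexample with at most eight chores, then there is a
canonical counterexample.
\end{lemma}

\begin{proof}
Take a counterexample with the fewest chores; it has at least one. Choose a
cheapest chore $e_i$ of each agent $i$. By minimality and
Lemma~\ref{lem:insert}, these three chores are distinct.

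Lower each $c_i(e_i)$ to zero. No value $\tau_i(S)$ changes, since for
$e_i\in S$ it equals $c_i(S-e_i)$ both before and after. No value $c_i(S)$
increases. So an allocation that is EFX after the change was EFX before, and we
still have a counterexample.

Now add chores of cost zero for all agents until there are eight chores.
Deleting them from an allocation changes no bundle's cost and does not increase
any $\tau_i$, so it preserves EFX. Hence the enlarged instance is a
counterexample too. \qed
\end{proof}

\section{Eight Chores}
\label{sec:eight}

Throughout this section we fix a canonical counterexample, with the aim of
reaching a contradiction. Let $R=M\setminus\{e_0,e_1,e_2\}$, so that $|R|=5$.
Adding $e_i$ to a bundle changes no bundle's cost for agent $i$, and hence does
not change which bundles are its favorites. In particular, if $e_i$ is added to
a favorite of $i$, then $i$ continues to accept all the bundles that it
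accepted.

\subsection{Completing a Partition}
\label{subsec:complete}

\begin{lemma}[Failed completion]
\label{lem:complete}
Let $\{i,j,k\}=N$, and let $(A,B,S)$ be a partition in which $i$ accepts both
$A$ and $B$.
\begin{enumerate}
\item[(a)] If it is a partition of $R+e_i+e_j$ and $j$ accepts $S$, then
\[
  c_\ell(S+e_k)<\min\{\tau_\ell(A),\tau_\ell(B)\}
  \quad\text{for both } \ell\in\{j,k\}.
\]
\item[(b)] If it is a partition of $R+e_i$ and $S$ is a favorite of $j$ or of
$k$, then
\[
  c_j(S+e_k)<\min\{\tau_j(A),\tau_j(B)\}.
\]
In particular, $|A|\geq2$ and $|B|\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $A$ were a favorite of $k$, then giving $A+e_k$ to $k$, $B$ to $i$ and
$S$ to $j$ would be EFX. The same applies to $B$, so $S$ is a favorite of $k$.

Consider the partition $(A,B,S+e_k)$ of $M$. Here $k$ accepts $S+e_k$, and $i$
accepts $A$ and $B$. If $j$ accepted one of $A$ and $B$, then $i$ could take the
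other, and we would have an EFX allocation. So $j$ accepts neither, and $S+e_k$
is a favorite of $j$. Since $j$ can therefore take $S+e_k$, the same reasoning
shows that $k$ accepts neither $A$ nor $B$. Thus both $j$ and $k$ have $S+e_k$
as a favorite and reject $A$ and $B$, which gives the inequality.

(b) If $S$ is a favorite of $j$, apply (a) to $(A,B,S+e_j)$. If it is a favorite
of $k$, apply (a) to $(A,B,S+e_k)$ with $j$ and $k$ exchanged. Either way
$c_j(S+e_j+e_k)<\min\{\tau_j(A),\tau_j(B)\}$, and $c_j(e_j)=0$. The bounds on
the sizes follow because $\tau_j(A)$ and $\tau_j(B)$ are positive. \qed
\end{proof}

\subsection{Choosing Two Agents}
\label{subsec:two}

Let each agent $j$ \emph{point to} one agent $i\neq j$ such that
$c_j(e_i)\leq c_j(e_k)$, where $k$ is the third agent. Rename the agents, and
the chores $e_i$ with them, so that agent $1$ is pointed to by someone and
points to agent $0$. Then both $0$ and $1$ are pointed to, and
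\begin{equation}
  c_1(e_0)\leq c_1(e_2).
  \label{eq:pointer}
\end{equation}

\begin{lemma}[No favorite pair]
\label{lem:pair}
Let $i\in\{0,1\}$, and let $(A,B,S)$ be a partition of $R+e_i$ in which $i$
accepts $A$ and $B$. If $S$ is a pair contained in $R$, then $S$ is not a
favorite of any agent other than $i$.
\end{lemma}

\begin{proof}
Suppose it is. Let $j$ be an agent that points to $i$, and let $k$ be the third
agent. There are four chores in $A\cup B$, so both $A$ and $B$ are pairs by
Lemma~\ref{lem:complete}(b). One of them contains $e_i$, say $A=\{d,e_i\}$. The
same lemma gives
\[
  c_j(S+e_i)\leq c_j(S+e_k)<\min\{\tau_j(A),\tau_j(B)\}.
\]
In particular $\tau_j(A)>c_j(e_i)$, so $\tau_j(A)=c_j(d)$. Hence $S+e_i$ is a
favorite of $j$ in $(\{d\},B,S+e_i)$. Moving $e_i$ has changed no cost for $i$,
so $i$ accepts $B$ in this partition, as well as the singleton $\{d\}$. This
contradicts the bound on the sizes in Lemma~\ref{lem:complete}(b). \qed
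\end{proof}

\begin{lemma}[Forbidden pattern]
\label{lem:pattern}
Let $\{i,j\}=\{0,1\}$. No partition $(\{z\},X,Z)$ of $R$ in which $X$ and $Z$
are pairs satisfies
\begin{equation}
  \tau_i(X)\leq c_i(z)\leq c_i(Z),\qquad
  \tau_j(Z)\leq c_j(z),\qquad
  c_j(Z)\leq c_j(X).
  \label{eq:pattern}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Pi=(\{z\},X,Z)$ does. Let $\Pi_i$, $\Pi_j$ and $\Pi_{ij}$ arise
from $\Pi$ by adding $e_i$, $e_j$, or both, respectively, to the bundle $\{z\}$.
By \eqref{eq:pattern}, in $\Pi$ agent $i$ accepts $\{z\}$ and $X$ and has a
favorite among them, and agent $j$ accepts $\{z\}$ and $Z$ and has a favorite
among them.

Add $e_i$ to such a favorite of $i$. By Lemma~\ref{lem:pair}, $Z$ is not a
favorite of $j$ in the resulting partition, and by (F2) it is not one in $\Pi$
either. In the same way, adding $e_j$ instead shows that $X$ is not a favorite
of $i$ in $\Pi$. So $\{z\}$ is a favorite of both agents in $\Pi$, and
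Lemma~\ref{lem:pair} applies to $\Pi_i$ and to $\Pi_j$:
\begin{align}
  &Z \text{ is not a favorite of } j \text{ in } \Pi_i, \label{eq:notZ}\\
  &X \text{ is not a favorite of } i \text{ in } \Pi_j. \label{eq:notX}
\end{align}
As $c_j(e_j)=c_i(e_i)=0$, both statements also hold in $\Pi_{ij}$.

By \eqref{eq:notZ} and $c_j(Z)\leq c_j(X)$, the favorite of $j$ in $\Pi_{ij}$ is
$\{z,e_i,e_j\}$. So in $\Pi_{ij}$ agent $j$ accepts this bundle and $Z$, while
agent $i$ accepts $X$. Lemma~\ref{lem:complete}(a), with $i$ and $j$ exchanged,
now shows that $i$ finds $X$ cheaper than both other bundles of $\Pi_{ij}$. This
contradicts \eqref{eq:notX}. \qed
\end{proof}

\subsection{The Five Remaining Chores}
\label{subsec:five}

Write $R=\{x_1,x_2,x_3,x_4,h\}$, where
\[
  c_0(x_1)\leq c_0(x_2)\leq c_0(x_3)\leq c_0(x_4)\leq c_0(h).
\]
Call a chore $g$ \emph{heavy} if $c_1(g)>c_1(h)$. Note that the order refers to
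agent $0$, and heaviness to agent $1$.

\begin{lemma}[Heavy chores]
\label{lem:heavy}
Each of the pairs $\{x_1,x_4\}$ and $\{x_2,x_3\}$ contains a heavy chore.
\end{lemma}

\begin{proof}
We use the familiar greedy partition for agent $0$, which places the chores from
costliest to cheapest, each into a currently cheapest bundle. Explicitly, let
\[
  (P,Q)=
  \begin{cases}
    (\{x_4\},\{x_1,x_2,x_3\}) & \text{if } c_0(x_2)+c_0(x_3)\leq c_0(x_4),\\
    (\{x_1,x_4\},\{x_2,x_3\}) & \text{otherwise.}
  \end{cases}
\]
In both cases every bundle $T$ of $(\{h\},P,Q)$ satisfies
$\tau_0(T)\leq c_0(x_4)\leq c_0(T)$, so agent $0$ accepts all three. It suffices
to prove
\begin{equation}
  c_1(h)<\min\{\tau_1(P),\tau_1(Q)\},
  \label{eq:goal}
\end{equation}
since this excludes $P=\{x_4\}$ and is the assertion of the lemma in the other
case.

If $\{h,e_0\}$ is a favorite of agent $1$ in $(\{h,e_0\},P,Q)$, then
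\eqref{eq:goal} follows from Lemma~\ref{lem:complete}(b). So assume that
\begin{equation}
  \min\{c_1(P),c_1(Q)\}<c_1(h)+c_1(e_0).
  \label{eq:assume}
\end{equation}
Then one of $P$ and $Q$ is a favorite of agent $0$ in $(\{h\},P,Q)$. Indeed,
otherwise $\{h\}$ is its only favorite. This forces $P\neq\{x_4\}$, so $P$ and
$Q$ are pairs, and agent $0$ accepts all bundles of $(\{h,e_0\},P,Q)$. By
\eqref{eq:assume}, $P$ or $Q$ is a favorite of agent $1$ there, contrary to
Lemma~\ref{lem:pair}.

Write $\{P,Q\}=\{X,Y\}$, where $Y$ is a favorite of agent $0$. Then agent $0$
accepts all bundles of $(\{h\},X,Y+e_0)$. Apply Lemma~\ref{lem:complete}(b) with
$S$ a favorite of agent $1$ in this partition. The bound on the sizes forces
$S=\{h\}$, and with \eqref{eq:pointer} we get
\begin{equation}
  c_1(h)+c_1(e_0)\leq c_1(h)+c_1(e_2)<\min\{\tau_1(X),\tau_1(Y+e_0)\}.
  \label{eq:light}
\end{equation}
Hence $c_1(h)<\tau_1(X)$. Also $c_1(X)>c_1(h)+c_1(e_0)$, so \eqref{eq:assume}
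gives $c_1(Y)<c_1(h)+c_1(e_0)$. Since
\[
  \tau_1(Y+e_0)=\max\{c_1(Y),\ \tau_1(Y)+c_1(e_0)\},
\]
inequality \eqref{eq:light} can hold only if $c_1(h)<\tau_1(Y)$. This proves
\eqref{eq:goal}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If the theorem fails, Lemma~\ref{lem:canonical} gives a canonical
counterexample, to which the notation and lemmas of this section apply. Let $y$
be a cheapest chore for agent $1$ among $x_1,\ldots,x_4$. Of the other three,
let $z$ be the one with the largest index, and let $X$ be the remaining pair.
Then $x_4\in\{y,z\}$ and $\tau_0(X)\leq c_0(z)$. Moreover, $X+z$ contains at
least two heavy chores: this follows from Lemma~\ref{lem:heavy} if $y$ is not
heavy, and from the choice of $y$ if it is.

\smallskip\noindent
\emph{Case 1: $z$ is heavy.}
One chore of $X$ is heavy, and the other costs agent $1$ at least $c_1(y)$.
Therefore
\[
  \tau_0(X)\leq c_0(z)\leq c_0(\{h,y\}),\quad
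  \tau_1(\{h,y\})\leq c_1(z),\quad
  c_1(\{h,y\})\leq c_1(X).
\]
So $(\{z\},X,\{h,y\})$ contradicts Lemma~\ref{lem:pattern} with $(i,j)=(0,1)$.

\smallskip\noindent
\emph{Case 2: $z$ is not heavy.}
Then $y$ is not heavy either, and both chores of $X$ are heavy. As
$x_4\in\{y,z\}$, Lemma~\ref{lem:heavy} shows that $x_1$ is heavy. So $X$ is
$\{x_1,x_2\}$ or $\{x_1,x_3\}$, and $\{y,z\}$ is $\{x_3,x_4\}$ or $\{x_2,x_4\}$,
respectively. Therefore
\[
  \tau_1(\{y,z\})\leq c_1(h)\leq c_1(X),\quad
  \tau_0(X)\leq c_0(h),\quad
  c_0(X)\leq c_0(\{y,z\}).
\]
So $(\{h\},\{y,z\},X)$ contradicts Lemma~\ref{lem:pattern} with $(i,j)=(1,0)$.
\qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{The next case.}
The arguments for Lemmas~\ref{lem:insert}--\ref{lem:complete} work for any
number of chores. The bound of eight first matters in Lemma~\ref{lem:pair},
where counting forces $e_i$ to lie in a pair, so that moving it leaves a
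singleton. With nine chores $e_i$ could lie in a bundle of three, and moving it
would give no immediate contradiction. Lemmas~\ref{lem:pattern}
and~\ref{lem:heavy} also use $|R|=5$. Our proof therefore does not decide the
case $m=9$ raised in \cite{ZhangEight}.

\end{document}
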